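\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\bg}{\bar\gamma}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Divergence of accelerated gradient descent on transport maps\\
for displacement convex functionals on the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tanaka proved that Nesterov's method, run on transport maps, minimizes a transport convex and transport $L$-smooth functional at the rate $\mathrm{O}(1/n^2)$. In dimension at least two, displacement convexity is known to be an equivalent hypothesis. We show that on the real line it does not suffice even for convergence. We work with Wasserstein Moreau envelopes of displacement convex functionals. They are transport $L$-smooth and differentiable at every atomless measure, though not everywhere, and we consider only runs that query points of differentiability. For an explicit envelope and an absolutely continuous initial measure, the objective values of Tanaka's method with step $1/L$ are unbounded. For every fixed step at most $1/L$, its worst-case error grows exponentially in $n$. Tuning the momentum cannot restore acceleration. Nesterov's method and the heavy-ball method, with predetermined momentum parameters in $[0,1]$ and predetermined steps in a fixed compact subinterval of $(0,\infty)$, have worst-case error $\Omega(1/n)$, the rate of gradient descent. In contrast, silver step sizes attain $\mathrm{O}(n^{-1.27})$ on the same class for $n=2^k-1$.
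\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns first-order methods for the problem
\begin{align}
\text{minimize}\quad \F(\mu)\quad\text{over}\quad \mu\in\mathcal{P}_2(\R^d),
\label{eq:problem}
\end{align}
where $\mathcal{P}_2(\R^d)$ is the space of probability measures with finite second moment. Tanaka \cite{Tanaka} writes each iterate as a push-forward of the initial measure and applies Nesterov's method to the transport maps. Every particle carries its own momentum, and no optimal coupling is computed. The error after $n$ steps is $\mathrm{O}(1/n^2)$ if $\F$ is transport convex and transport $L$-smooth \cite[Theorem 5.5]{Tanaka}.

Transport convexity asks for convexity along every coupling. This is a strong requirement: a lower semicontinuous functional with this property has a Dirac minimizer whenever it has a minimizer \cite[Theorem 2.12]{DFN}. The usual hypothesis for \eqref{eq:problem} is displacement convexity, which involves only optimal couplings. It is remarked in \cite[Section 1.2]{Tanaka} that the analysis there needs more than displacement convexity. We ask whether the algorithm itself needs more.

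The question has content only for $d=1$. A transport $L$-smooth functional is continuous, and for $d\ge2$ a continuous displacement convex functional is convex along every coupling \cite{CSS}. On the line the two classes differ. For example, $W_2^2(\cdot,\nu)/2$ is displacement convex and transport $1$-smooth, and its minimizer $\nu$ is arbitrary. We show that on the larger class the algorithm can diverge, and that no predetermined momentum schedule of the usual kind improves the order of the rate of gradient descent.

\subsection{Related work}

The known results on acceleration under displacement convexity are positive. In continuous time, the rate $\mathrm{O}(1/t^2)$ holds for sufficiently regular solutions \cite{WangLi,CLTW}. In discrete time, Tang, Li, and Gangbo \cite{TLG} obtain Nesterov's rate for smooth displacement convex functionals that are differentiable at every measure. Such functionals are transport convex in every dimension \cite[Theorem 1.1]{Parker}. Ushiyama et al.\ \cite{Ushiyama} and Nyl\"of et al.\ \cite{Nylof} treat composite objectives by proximal steps constrained to optimal transport maps. These results leave open how unconstrained momentum behaves when the two notions of convexity differ.

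In Euclidean space the heavy-ball method can cycle on smooth convex functions \cite{LRP,GTD}, whereas Nesterov's method is safe. Our examples affect Nesterov's method as well, through a different mechanism: particles that cross between two steps can gain energy. The resulting unbounded orbit resembles Fermi acceleration of a bouncing ball \cite{Pustylnikov}. For the lower bounds we borrow the idea of interpolating prescribed gradients from performance estimation \cite{DT,THG}.

Silver step sizes are due to Altschuler and Parrilo \cite{AP}. They have been applied to relaxed proximal steps in Euclidean space \cite{WMYZ} and to potential energies on the Wasserstein space \cite{PBS}. Our upper bound adapts the recursive gluing of schedules in \cite{AP,GSW,WMYZ} to particles that change their order.

\subsection{Contribution}

We normalize $L=1$. All results concern the class $\M$ of Moreau envelopes of displacement convex functionals on $\mathcal{P}_2(\R)$, and runs that query only points of differentiability.
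\begin{enumerate}
\item For an explicit $\F\in\M$ and a uniform initial measure on two intervals, the objective values of the method of \cite{Tanaka} with step $1$ are unbounded (Theorem~\ref{thm:unbounded}). With any fixed step in $(0,1]$, its worst-case error grows exponentially (Theorem~\ref{thm:exp}).
\item Nesterov's method and the heavy-ball method have worst-case error $\Omega(1/n)$ for all predetermined momentum parameters in $[0,1]$, if the predetermined steps lie in a fixed compact subinterval of $(0,\infty)$. This order is optimal. For methods with bounded steps and arbitrary nonnegative fading memory we obtain $\Omega(1/(n\log n))$ (Theorem~\ref{thm:momentum}).
\item Gradient descent with silver step sizes has error $\mathrm{O}(n^{-\log_2(1+\sqrt2)})$ for $n=2^k-1$ (Theorem~\ref{thm:silver}). Thus on $\M$ long steps beat momentum, which reverses their order in Euclidean space.
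\end{enumerate}
The lower bounds come from one construction. It shows that a functional in $\M$ can push a particle forward with a force proportional to its velocity. We call this effect negative friction.

\subsection{Organization of this paper}

Section~\ref{sec:prelim} introduces the functionals and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:friction} presents the construction behind the lower bounds. The main theorems are stated in Section~\ref{sec:rates}, and open questions in Section~\ref{sec:concl}. All proofs are collected in Appendix~\ref{sec:proofs}.

\section{Mathematical preliminaries}
\label{sec:prelim}

\subsection{Notation}

We regard elements of $L^2(0,1)$ as random variables, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product. Let $\Cone$ be the closed convex cone of nondecreasing elements. The quantile function of the law of $X$ is denoted by $X\up\in\Cone$, and its argument is called the \emph{rank}. We use the standard facts that $X=X\up\circ U$ for some uniformly distributed $U$, and that
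\begin{align}
W_2(\operatorname{law}X,\operatorname{law}X')=\|X\up-(X')\up\|\le\|X-X'\|.
\label{eq:sort}
\end{align}
We write $\F(X)$ for $\F(\operatorname{law}X)$, and $\nabla\F(X)$ for the Fr\'echet gradient in $L^2(0,1)$. Displacement convexity of $\F$ means convexity on $\Cone$, whereas transport convexity corresponds to convexity on all of $L^2(0,1)$.

\subsection{Moreau envelopes}

\begin{dfn}
The class $\M$ consists of the functionals
\begin{align}
\F(X)=\min_{y\in\Cone}\Big\{\frac12\|X\up-y\|^2+\varphi(y)\Big\},
\label{eq:envelope}
\end{align}
where $\varphi:\Cone\to(-\infty,\infty]$ is proper, convex, and lower semicontinuous, and attains its minimum. We denote the minimizer in \eqref{eq:envelope} by $P(X\up)$.
\end{dfn}

Extend $\varphi$ by $+\infty$ outside $\Cone$. Then $P$ is its proximal map, so $P$ is $1$-Lipschitz and $x-Px\in\partial\varphi(Px)$. The functionals $\F$ and $\varphi$ have the same minimum and the same minimizers in $\Cone$.

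\begin{prop}
\label{prop:basic}
Let $\F\in\M$.
\begin{enumerate}
\item[(i)] $\F$ is displacement convex and transport $1$-smooth. The latter means, as in \cite[Definition 4.5]{Tanaka}, that for every $\mu$ there is $\mathcal{G}[\mu]\in L^2(\mu)$ such that
\[
\F(X')\le\F(X)+\langle\mathcal{G}[\mu](X),X'-X\rangle+\tfrac12\|X'-X\|^2
\quad\text{whenever }\operatorname{law}X=\mu.
\]
\item[(ii)] If $\F$ is differentiable at $X=X\up\circ U$, then $\nabla\F(X)=\mathcal{G}[\mu](X)=X-P(X\up)\circ U$.
\item[(iii)] Suppose that $P(X\up)=T\circ X\up$ for a Borel function $T$, as is the case if $X$ has no atoms. Then $\F$ is differentiable at $X$ and $\nabla\F(X)=X-T(X)$. Moreover, $\nabla\F(X')\to\nabla\F(X)$ as $X'\to X$ through points of differentiability.
\end{enumerate}
\end{prop}

A functional in $\M$ may fail to be differentiable at a measure with atoms. By \cite{Parker}, any counterexample to the rate $\mathrm{O}(1/n^2)$ must have a point of nondifferentiability. Our runs never query one.

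\section{Algorithms on transport maps}
\label{sec:alg}

\subsection{Methods and their worst-case error}

A \emph{method} with $n$ steps is an array $(h_{jl})_{0\le l<j\le n}$ of real numbers. It generates
\begin{align}
X_j=X_0-\sum_{l<j}h_{jl}G_l,\qquad G_l=\nabla\F(X_l),
\label{eq:method}
\end{align}
and returns $X_n$. A run is \emph{regular} if $\F$ is differentiable at $X_0,\dots,X_{n-1}$. Each $X_j$ is then a function of $X_0$, that is, a transport map from $\mu_0=\operatorname{law}X_0$. The \emph{worst-case error} of the method is
\[
E_n:=\sup\frac{\F(X_n)-\F(\mu_*)}{W_2^2(\mu_0,\mu_*)},
\]
where the supremum is over $\F\in\M$, minimizers $\mu_*\ne\mu_0$, and regular runs. Lower bounds for $E_n$ apply a fortiori to all displacement convex, transport $1$-smooth functionals.

\subsection{The accelerated method}

Let $0<\tau\le1$ and $a_j=\tau(j+1)(j+2)/16$. After a shift of one index, the method of \cite[Theorem 5.5]{Tanaka} with step $\tau$ reads
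\begin{align}
X_j=Y_j+\frac{a_{j+1}-a_j}{a_{j+1}}(Z_j-Y_j),\quad
Y_{j+1}=X_j-\tau G_j,\quad
Z_{j+1}=Z_j-(a_{j+1}-a_j)G_j,
\label{eq:acc}
\end{align}
with $Y_0=Z_0=X_0$. It returns $Y_n$, so it has the form \eqref{eq:method} with $Y_n$ as the last iterate. In terms of $V_j=(X_j-Y_j)/\tau$, it becomes
\begin{align}
V_{j+1}=\theta_jV_j-\eta_jG_j,\quad X_{j+1}=X_j-\tau G_j+\tau V_{j+1},\quad
\theta_j=\frac{j+1}{j+4},\quad \eta_j=\frac{j-6}{4(j+4)}.
\label{eq:acc2}
\end{align}

\subsection{Momentum methods}

Put $b_{jl}=h_{j+1,l}-h_{jl}$ with $h_{ll}=0$, so that $X_{j+1}=X_j-\sum_{l\le j}b_{jl}G_l$. For $\gamma\ge1$ we consider two conditions.
\begin{enumerate}
\item[(M1)] For every $l$, we have $\gamma\ge b_{ll}\ge b_{l+1,l}\ge\dots\ge b_{n-1,l}\ge0$.
\item[(M2)] There are $\beta_0,\dots,\beta_{n-1}\in[0,1]$ with $\gamma^{-1}\beta_l\cdots\beta_j\le b_{jl}\le\gamma\,\beta_{l+1}\cdots\beta_j$ for all $l\le j$.
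\end{enumerate}
Condition (M1) says that the steps are bounded and that the influence of each gradient on the velocity fades. Both conditions hold for
\begin{align*}
&\text{Nesterov's method:}&&Y_{j+1}=X_j-\alpha_jG_j,\quad X_{j+1}=Y_{j+1}+\beta_j(Y_{j+1}-Y_j),\\
&\text{the heavy-ball method:}&&X_{j+1}=X_j-\alpha_jG_j+\beta_j(X_j-X_{j-1}),
\end{align*}
whenever $Y_0=X_{-1}=X_0$, $\beta_j\in[0,1]$, and $1/\gamma\le\alpha_j\le\gamma/2$. Indeed, $b_{jl}$ equals $\alpha_l(\mathbf{1}_{j=l}+\beta_l\cdots\beta_j)$ and $\alpha_l\beta_{l+1}\cdots\beta_j$, respectively. The parameters may depend on $n$, and scheduled restarts are included. The choice $\beta_{n-1}=0$ makes Nesterov's method return $Y_n$.

\section{Negative friction}
\label{sec:friction}

We first give a criterion for prescribed gradients to come from a functional in $\M$.

\begin{lem}[Interpolation]
\label{lem:interp}
Let $(X_j,G_j,c_j)$ be a finite family in $L^2(0,1)\times L^2(0,1)\times\R$. Assume that each $\hat X_j:=X_j-G_j$ is a nondecreasing function of $X_j$, and that
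\begin{align}
c_j-c_i\le\Gamma_{ji}:=\langle X_j\up-\hat X_j\up,\ \hat X_j\up-\hat X_i\up\rangle\quad\text{for all }i,j.
\label{eq:interp}
\end{align}
Then there is $\F\in\M$ with $\nabla\F(X_j)=G_j$, $\F(X_j)=c_j+\|G_j\|^2/2$, and $\min\F=\min_jc_j$.
\end{lem}

Condition \eqref{eq:interp} compares positions of equal rank, while the method follows individual particles. A fast particle that overtakes others changes its rank at every step. It can therefore be pushed forward repeatedly at no cost in the objective. The next definition measures the response of a method to such pushes. For $0\le r<t\le n$ let
\[
S(r,t):=1+\max_{r\le j\le t}\sum_{r\le l<j}h_{jl},\qquad S:=S(0,n).
\]

\begin{dfn}
\label{dfn:gain}
The time interval $[r,t)$ has \emph{gain} $D$ if there are an integer $s$ with $r<s<t$ and positive numbers $\varepsilon_r,\dots,\varepsilon_{t-1}$, with $\varepsilon_j=1$ for $j<s$, such that the sequences
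\[
x_j=\sum_{r\le l<\min(j,t)}h_{jl}\varepsilon_l,\qquad x_j^0=\sum_{r\le l<\min(j,s)}h_{jl}\qquad(0\le j\le n)
\]
are nondecreasing and satisfy
\begin{align}
x_s-x_{s-1}\ge3,\qquad
\min\{x_j-x_{j-1},\,x_{j+1}-x_j\}\ge16\varepsilon_j\ \ (s\le j<t),\qquad
x_t-x_{t-1}=2D.
\label{eq:gain}
\end{align}
\end{dfn}

Thus a unit force first sets a particle in motion, and afterwards the force may be as large as $1/16$ of the velocity.

\begin{prop}
\label{prop:key}
Assume that all $h_{jl}$ are nonnegative. Let $m\ge0$ and $0=t_0<t_1<\dots<t_m\le n$. If $[t_{k-1},t_k)$ has gain $D_k$ for $1\le k\le m$, then, with $S_k=S(t_{k-1},t_k)$,
\begin{align}
E_n\ge\frac1{4S}\prod_{k=1}^m\Big(\frac{D_k}{4S_k^2}\Big)^2.
\label{eq:key}
\end{align}
\end{prop}

The case $m=0$ is essentially the Huber function bound of \cite{DT}. The examples behind \eqref{eq:key} start from empirical measures, but atoms are not essential.

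\begin{prop}
\label{prop:smooth}
Define $p_0=1$ and $p_j=1-\sum_{l<j}h_{jl}p_l$. If $p_j\ne0$ for all $j<n$, then \eqref{eq:key} remains true when the supremum defining $E_n$ is restricted to initial measures with smooth positive densities.
\end{prop}

For any array $h$, the assumption holds for the array $\tau h$ for all but finitely many $\tau$, since $p_j$ is a polynomial in $\tau$ with constant term $1$. It also holds for \eqref{eq:acc} with $\tau=1$; see \eqref{eq:pj}.

\section{Estimates of the convergence rates}
\label{sec:rates}

\subsection{Divergence of the accelerated method}

Let $K=10^4$ and $\nu_r=(\delta_{-r}+\delta_r)/2$, and define
\begin{align}
\F_K(\mu):=\min_{r\ge K}\Big\{\frac12W_2^2(\mu,\nu_r)+r-K\Big\}.
\label{eq:FK}
\end{align}
This functional belongs to $\M$. Its minimum is $0$ and is attained at $\nu_K$.

\begin{thm}
\label{thm:unbounded}
There is $u_0>K$ with the following property. Let $\mu_0$ be uniform on the union of the two intervals of length $1$ centered at $\pm u_0$. Then \eqref{eq:acc} with $\F=\F_K$ and $\tau=1$ queries only absolutely continuous measures, and
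\[
\limsup_{n\to\infty}\F_K(Y_n)=\infty.
\]
\end{thm}

The minimizer $\nu_K$ is a push-forward of $\mu_0$, as required in \cite[Assumption 5.1]{Tanaka}. Smaller steps do not give a uniform guarantee either.

\begin{thm}
\label{thm:exp}
For every $\tau\in(0,1]$, the method \eqref{eq:acc} satisfies $E_n\ge(1+\tau/200)^n$ for all sufficiently large $n$.
\end{thm}

\subsection{Lower bounds for momentum methods}

\begin{thm}
\label{thm:momentum}
For every $\gamma\ge1$ there is $c_\gamma>0$ such that the following holds for all $n\ge1$.
\begin{enumerate}
\item[(i)] Every method satisfying (M1) has $E_n\ge c_\gamma/(n\log 2n)$.
\item[(ii)] Every method satisfying (M1) and (M2) has $E_n\ge c_\gamma/n$.
\end{enumerate}
\end{thm}

\subsection{Upper bounds for gradient descent}

The next theorem shows that the order in Theorem~\ref{thm:momentum}(ii) is optimal, and that the bound on the steps in (M1) cannot be dropped. Let $\rho=1+\sqrt2$. The silver schedules \cite{AP} are defined by $\pi_0=()$ and $\pi_{k+1}=(\pi_k,\,1+\rho^{k-1},\,\pi_k)$. The schedule $\pi_k$ has $2^k-1$ entries, whose sum is $\rho^k-1$.

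\begin{thm}
\label{thm:silver}
Consider gradient descent $X_{j+1}=X_j-\alpha_jG_j$. If all $\alpha_j=1$, then $E_n\le1/(2n)$. If $n=2^k-1\ge1$ and $(\alpha_j)=\pi_k$, then
\[
E_n\le\frac1{2(\rho^k-1)}=\mathrm{O}(n^{-\log_2\rho}).
\]
\end{thm}

\begin{rem}
The obstruction lies in the methods \eqref{eq:method}, not in the class $\M$. On $\Cone$, a functional in $\M$ coincides with a convex $1$-smooth function on $L^2(0,1)$. Hence the rate $\mathrm{O}(1/n^2)$ is attained by accelerated methods that project onto $\Cone$ and query only points of $\Cone$ \cite{Tseng}. This is the approach of \cite{Ushiyama}. The projection uses the order of the particles, which \eqref{eq:method} ignores.
\end{rem}

\section{Concluding remarks and topics for future work}
\label{sec:concl}

Transport convexity in \cite[Theorem 5.5]{Tanaka} can be replaced by displacement convexity if and only if $d\ge2$. On the line, crossings of particles supply a negative friction of constant strength, and a method whose own friction tends to zero cannot absorb it.

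Three questions remain. First, we do not know the best rate among all methods \eqref{eq:method} on $\M$. In particular, we have not excluded the rate $\mathrm{O}(1/n^2)$ for methods that violate (M1). Second, we do not know whether the logarithm in Theorem~\ref{thm:momentum}(i) is necessary. Third, the initial measure in Theorem~\ref{thm:unbounded} is specially chosen, and we make no claim about typical initial measures.

\begin{thebibliography}{99}
\bibitem{AP} J.~M. Altschuler and P.~A. Parrilo. Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. \emph{Math. Program.}, 2025.
\bibitem{CSS} G.~Cavagnari, G.~Savar\'e, and G.~E. Sodini. A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces. arXiv:2305.05211.
\bibitem{CLTW} S.~Chen, Q.~Li, O.~Tse, and S.~J. Wright. Accelerating optimization over the space of probability measures. arXiv:2310.04006.
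\bibitem{DFN} S.~Di Marino, S.~Farinelli, and E.~Naldi. On the stability of proximal operators in Wasserstein spaces under different notions of convexity. arXiv:2607.08209.
\bibitem{DT} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 145, 2014.
\bibitem{GTD} B.~Goujaud, A.~Taylor, and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
\bibitem{GSW} B.~Grimmer, K.~Shu, and A.~L. Wang. Composing optimized stepsize schedules for gradient descent. Preprint, 2024.
\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{Nylof} J.~Nyl\"of, S.~Nietert, J.~Pallage, G.~Ferrari-Trecate, D.~Kuhn, and J.~Lygeros. An accelerated proximal gradient method for Wasserstein space. arXiv:2611.08468.
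\bibitem{PBS} J.~Park, A.~Bhattacharya, and J.~W. Siegel. Acceleration via silver step-size on Riemannian manifolds with applications to Wasserstein space. Preprint, 2025.
\bibitem{Parker} G.~Parker. Some convexity criteria for differentiable functions on the 2-Wasserstein space. \emph{Bull. Lond. Math. Soc.}, 56, 2024.
\bibitem{Pustylnikov} L.~D. Pustylnikov. Stable and oscillating motions in nonautonomous dynamical systems II. \emph{Trudy Moskov. Mat. Obshch.}, 34, 1977.
\bibitem{Tanaka} K.~Tanaka. Accelerated gradient descent method for functionals of probability measures by new convexity and smoothness based on transport maps. arXiv:2305.05127.
\bibitem{TLG} J.~Tang, Q.~Li, and W.~Gangbo. Nesterov acceleration in optimizing over probability measures. arXiv:2607.23008.
\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161, 2017.
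\bibitem{Tseng} P.~Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem{Ushiyama} K.~Ushiyama, Y.~Feng, K.~Fujii, Y.~Fujimoto, and N.~Isobe. Wasserstein accelerated proximal gradient algorithms. arXiv:2611.03524.
\bibitem{WMYZ} B.~Wang, S.~Ma, J.~Yang, and D.~Zhou. Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum. Preprint, 2024.
\bibitem{WangLi} Y.~Wang and W.~Li. Accelerated information gradient flow. \emph{J. Sci. Comput.}, 90, 2022.
\end{thebibliography}

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proofs about functionals}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
On $\Cone$, the functional $\F$ is the Moreau envelope of a convex function, so it is convex there. Let $X=X\up\circ U$ and $\hat X=P(X\up)\circ U$. By \eqref{eq:sort}, every $X'$ satisfies
\begin{align}
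\F(X')\le\tfrac12\|X'-\hat X\|^2+\varphi(\hat X\up)
=\F(X)+\langle X-\hat X,X'-X\rangle+\tfrac12\|X'-X\|^2.
\label{eq:upper}
\end{align}
Put $\mathcal{G}[\mu](x)=x-\mathbf{E}[\hat X\mid X=x]$, which depends only on $\mu$. The inequality in (i) depends only on the law of $(X,X')$. We may therefore take $U$ conditionally independent of $X'$ given $X$, and then \eqref{eq:upper} gives (i). At a point of differentiability, the linear terms in (i) and in \eqref{eq:upper} must both equal the gradient. This gives (ii).

For (iii), let $X'\to X$ and define $\hat X'$ in the same way as $\hat X=T(X)$. Since $P$ is continuous, the law of $(X',\hat X')$ converges in $W_2$ to that of $(X,T(X))$, and so does the law of $(X,\hat X')$. Hence $\|\hat X'-T_1(X)\|\to\|T(X)-T_1(X)\|$ for every bounded continuous $T_1$. The limit can be made arbitrarily small, so $\hat X'\to\hat X$. Now \eqref{eq:upper} and the same inequality with $X$ and $X'$ exchanged show that $\nabla\F(X)=X-\hat X$. The continuity follows from (ii).
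\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $\varphi(y)$ be the minimum of $\sum_i\lambda_ic_i$ over all representations $y=\sum_i\lambda_i\hat X_i\up$ as a convex combination, and $+\infty$ if there is none. Define $\F$ by \eqref{eq:envelope}. Averaging \eqref{eq:interp} over $i$ gives
\[
\varphi(y)\ge c_j+\langle X_j\up-\hat X_j\up,\ y-\hat X_j\up\rangle .
\]
Hence $\varphi(\hat X_j\up)=c_j$ and $P(X_j\up)=\hat X_j\up$. If $\hat X_j=T_j(X_j)$ with $T_j$ nondecreasing, then $\hat X_j\up=T_j\circ X_j\up$. Proposition~\ref{prop:basic}(iii) completes the proof.
\end{proof}

\subsection{Proofs about negative friction}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
We build data for Lemma~\ref{lem:interp}, indexed by $\{0,\dots,n,*\}$, from finitely many particles with integer masses. We leave the masses unnormalized, because normalization multiplies $\Gamma_{ji}$, $c_j$, and $W_2^2$ by the same factor. Put $\Lambda_0=1$ and, for $1\le k\le m$,
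\[
e_{k-1}=\frac{\Lambda_{k-1}}{S_k},\qquad \sigma_k=\frac{e_{k-1}}{S_k},\qquad \Lambda_k=\frac{\sigma_kD_k}4 .
\]
Finally, put $e_m=\Lambda_m/(2S)$.

\medskip\noindent\emph{Step 1: the particles.}
There are $m+1$ groups. Group $0$ is a single particle $R_0$ of mass $2$. To describe group $k\ge1$, take $r,s,t,\varepsilon_j,x_j,x_j^0,D$ from Definition~\ref{dfn:gain} for $[t_{k-1},t_k)$, and use a local coordinate with unit length $\sigma_k$. At time $0$ the group consists of
\begin{itemize}
\item a \emph{runner} $A_k$ of mass $1$ at $0$, and an \emph{anchor} of mass $6n$ at $-1$;
\item for each $s\le j<t$, particles $B_j,C_j,Q_j$ of mass $2$ at $x_j-\varepsilon_j$, $x_j+6\varepsilon_j$, $x_j+7\varepsilon_j$;
\item a \emph{relay} $R_k$ of mass $2$ at $x_t-D/2$.
\end{itemize}
By \eqref{eq:gain}, the zones $I_j=(x_j-8\varepsilon_j,\,x_j+8\varepsilon_j)$, $s\le j<t$, are disjoint and lie in $(x_{s-1}+1,\,x_t-D)$.

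We prescribe the gradients in the original unit of length. They vanish on all particles not mentioned.
\begin{itemize}
\item At a \emph{seed time} of group $k$, $r\le j<s$, we set $G_j=-\sigma_k$ on $A_k$ and $G_j=e_{k-1}$ on $R_{k-1}$.
\item At an \emph{active time} of group $k$, $s\le j<t$, we set $G_j=-\sigma_k\varepsilon_j$ on $A_k$ and $G_j=\sigma_k\varepsilon_j$ on $B_j$ and $C_j$.
\item At a \emph{final time}, $t_m\le j\le n$, we set $G_j=e_m$ on $R_m$.
\end{itemize}
Define $X_j$ by \eqref{eq:method} with these $G_l$. Let $X_*$ be $X_0$ with $R_0$ moved to the left by $1$, and let $G_*=0$. The runner has local position $x_j$ in $X_j$. Since $h\ge0$, no other particle is ever to the right of its initial position, either in $X_j$ or in $\hat X_j$.

Translate the groups so that all their positions lie in disjoint intervals. Ranks can then be counted within each group, and $\Gamma_{ji}$ is a sum over the groups. We shall choose $c_j\ge0$ and $c_*=0$. Condition \eqref{eq:interp} then holds for $j=*$, and it holds for a pair $(j,i)$ whenever $\Gamma_{ji}\ge c_j$.

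\medskip\noindent\emph{Step 2: the relays.}
For $k\ge1$, consider the rank interval of length $2$ just below the top unit of mass of group $k$. For $k=0$, take the whole group. Let $\chi_k(i)$ be the mean of $\hat X_i\up$ over this interval minus the initial position of $R_k$. Let $\delta$ be the leftward displacement of $R_k$ in $\hat X_i$. Then
\begin{align}
\chi_k(i)=-\delta\ \text{ if } t_k\le i\le n \text{ and }\delta\le\Lambda_k,\qquad
\chi_k(i)\le-\Lambda_k\ \text{ otherwise}.
\label{eq:relay}
\end{align}
This is clear for $k=0$. For $k\ge1$, all particles of the group other than $A_k$ and $R_k$ stay at least $\sigma_kD_k/2=2\Lambda_k$ to the left of the initial position of $R_k$. The same is true of $A_k$ if $i<t_k$ or $i=*$. In that case the rank interval contains one unit of $R_k$ and one unit of another particle. If $i\ge t_k$, then $A_k$ is the rightmost particle, and $R_k$ comes next as long as $\delta<2\Lambda_k$. This proves \eqref{eq:relay}.

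\medskip\noindent\emph{Step 3: seed times.}
Let $j$ be a seed time of group $k$, and write $e=e_{k-1}$ and $\sigma=\sigma_k$. The displacement of $R_{k-1}$ in $\hat X_j$ is $e(x_j+1)\le eS_k=\Lambda_{k-1}$. The runner moves from $x_j$ to $x_j+1\le x_{s-1}+1$. Neither meets another particle, so $\hat X_j$ is a nondecreasing function of $X_j$. Put
\[
c_j=(2e^2+\sigma^2)(x_{s-1}-x_j)\ge0.
\]
If $i$ is a seed time of the same group, then $\Gamma_{ji}=(2e^2+\sigma^2)(x_i-x_j)=c_j-c_i$.

Let $i$ be any other index. If $i\ge s$, the displacement of $R_{k-1}$ is $ex_i^0\ge ex_s$. Also $\Lambda_{k-1}\ge ex_s$. Hence \eqref{eq:relay} gives $\chi_{k-1}(i)\le-e(x_{s-1}+3)$ in all cases, and the relay contributes at least $2e^2(x_{s-1}-x_j+2)$ to $\Gamma_{ji}$. At time $j$ the runner occupies the ranks $(6n,6n+1)$. The mass strictly to the left of the anchor never exceeds $4n+2\le6n$, so on these ranks $\hat X_i\up\ge-1$ in the local coordinate. Thus the runner contributes at least $-\sigma^2(x_j+2)$, and
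\[
\Gamma_{ji}-c_j\ge4e^2-\sigma^2(x_{s-1}+2)\ge4e^2-\sigma^2S_k\ge0.
\]

\medskip\noindent\emph{Step 4: active times.}
Let $j$ be an active time of group $k$, and put $c_j=0$. We use the coordinate $z=(x-x_j)/\varepsilon_j$, in which $I_j=(-8,8)$. In $X_j$, this zone contains exactly $B_j,A_k,C_j,Q_j$, at $z=-1,0,6,7$. In $\hat X_j$ they are at $-2,1,5,7$, so the order is preserved.

Let $q$ be the mass of the group to the left of $I_j$ in $X_j$. It is even, and the particles that make it up stay to the left of $I_j$ at all times. Let $z_p$ be the value of $\hat X_i\up$ on the ranks $(q+p-1,q+p)$, and put
\[
\psi(i)=z_1+z_2-z_3+z_4+z_5.
\]
Then $\Gamma_{ji}=\sigma_k^2\varepsilon_j^2(\psi(j)-\psi(i))$ and $\psi(j)=-2-2-1+5+5=5$.

If $i<j$ or $i=*$, the runner is to the left of $I_j$, while $B_j$ and all particles initially to its right have not moved. Hence $z_1\le-8$, $z_2=z_3=-1$, and $z_4=z_5=6$. Thus $\psi(i)\le4$.

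If $i>j$, the runner is to the right of $I_j$. There is mass at least $q+2$ in $\{z\le-1\}$ and at least $q+6$ in $\{z\le7\}$. Hence $z_1,z_2\le-1$ and $z_5\le7$. All particles in $\{z\le7\}$ have even mass and $q$ is even, so $z_3=z_4$. Thus $\psi(i)\le5$.

In both cases $\Gamma_{ji}\ge0=c_j$.

\medskip\noindent\emph{Step 5: final times.}
Let $t_m\le j\le n$. The displacement of $R_m$ in $\hat X_j$ is at most $e_mS=\Lambda_m/2$, so the order is preserved. Put
\[
c_j=2e_m(\chi_m(j)+\Lambda_m)\ge\Lambda_m^2/(2S).
\]
We have $\Gamma_{ji}=2e_m(\chi_m(j)-\chi_m(i))$. This equals $c_j-c_i$ if $i$ is a final time. Otherwise it is at least $c_j$ by \eqref{eq:relay}.

Lemma~\ref{lem:interp} now gives $\F\in\M$ for which $(X_j)$ is a regular run and $X_*$ is a minimizer with value $0$. Since $\|X_0\up-X_*\up\|^2=2$, we obtain $E_n\ge c_n/2\ge\Lambda_m^2/(4S)$. This is \eqref{eq:key}.
\end{proof}

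\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Keep the functional just constructed, and start from $X_0'=X_0+\kappa\xi$, where $\xi$ is an independent standard Gaussian variable and $\kappa>0$. The domain of $\varphi$ consists of step functions. Hence, at a point of differentiability, $X-\nabla\F(X)$ takes finitely many values. By induction, $X_j'-p_jX_0'$ takes finitely many values. So $X_j'$ has no atoms for $j<n$, and the run is regular. By Proposition~\ref{prop:basic}(iii), $X_j'\to X_j$ for all $j\le n$ as $\kappa\to0$. The claim follows from the continuity of $\F$.
\end{proof}

\subsection{Proofs about convergence rates}

We use twice that, under the constant gradient $G_i=1$, the solutions of the first recursion in \eqref{eq:acc2} are
\begin{align}
V_i=\frac{C}{(i+1)(i+2)(i+3)}-\frac i{16}+\frac7{12},\qquad C\in\R.
\label{eq:explicit}
\end{align}
The initial value $V_0=0$ corresponds to $C=-7/2$.

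\subsubsection{Proof of Theorem~\ref{thm:unbounded}}

\begin{proof}
\emph{Step 1: reduction to a scalar recursion.}
Let $\zeta$ be a uniform random sign and $\xi$ an independent uniform variable on $[-1/2,1/2]$. Suppose that $X=\zeta u+p\xi$ with $|u|\ge1$ and $0<p\le1$. The minimum in \eqref{eq:FK} is attained at $r=\max\{K,|u|-1\}$, and
\[
\nabla\F_K(X)=\zeta g(u)+p\xi,\qquad g(u):=\sgn(u)\min\{|u|-K,1\}.
\]
Start from $X_0=\zeta u_0+\xi$. As long as $|u_j|\ge1$, the iterates are $X_j=\zeta u_j+p_j\xi$, where
\begin{align}
p_0=1,\qquad p_1=\frac38,\qquad p_{j+1}=\frac{3j+10}{4j+16}\,p_j\in(0,1)\quad(j\ge1).
\label{eq:pj}
\end{align}
The numbers $u_j$ solve, with a scalar $V_j$ and $V_0=0$,
\[
V_{j+1}=\theta_jV_j-\eta_jg(u_j),\qquad u_{j+1}=u_j-g(u_j)+V_{j+1}.
\]
Call $j$ a \emph{hit} if $1\le|u_j|\le K/2$, and call $v=\sgn(u_j)V_{j+1}$ its \emph{exit speed}. If $v\ge2$, then $|u_{j+1}|=K+v$ and $\F_K(Y_{j+2})=v-3/2$. It therefore suffices to find an orbit with $|u_j|\ge1$ for all $j$ and with unbounded exit speeds.

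Let $j_*=(32K)^2$. We call $(I,j,v_0)$ \emph{good} if $j\ge j_*$ and $I$ is a compact interval of initial values with the following properties. On $I$, we have $|u_i|\ge1$ for all $i\le j$, and $j$ is a hit. The exit speed is an affine map of $I$ onto $[v_0,v_0+432]\subset[8K,j/8]$.

\medskip\noindent\emph{Step 2: the effect of a hit.}
Let $j\ge j_*$. Suppose that, on an interval of initial values, $u_j$ and $V_j$ are affine, $u_j$ sweeps $[-K/2,-1]$, and $V_j\in[-j/16,0)$ varies by at most $432$. The exit speed is $\theta_j|V_j|+\eta_j(K-|u_j|)$, and $1/5\le\eta_j\le1/4$. Hence
\begin{align}
|V_j|+999\le\text{exit speed}\le j/8.
\label{eq:hit}
\end{align}
Moreover, the exit speed sweeps an interval of length at least $(K/2-1)/5-432>432$.

For large $u_0$ the orbit initially has $g=1$. By \eqref{eq:explicit} with $C=-7/2$, its increments $V_i-1$ are negative and independent of $u_0$, and $j_*/16-1\le-V_{j_*}\le j_*/16$. Choose $u_0$ so that $u_{j_*}$ sweeps $[-K/2,-1]$. All earlier $u_i$ then exceed $K+1$, so the assumption $g=1$ is consistent. Passing to a subinterval, we obtain a first good triple.

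\medskip\noindent\emph{Step 3: the flight to the next hit.}
Let $(I,j,v_0)$ be good. By symmetry we may assume $u_j>0$. For $v\in[v_0,v_0+432]$, define the free flight by $U_j=K+1$, $V_{j+1}=v$, and
\[
V_{i+1}=\theta_iV_i-\eta_i,\qquad U_i=U_{i-1}+w_i,\qquad w_i=V_i-1\qquad(i>j).
\]
Then $u_i=U_i$ for $i>j$, up to and including the first time at which $U_i<K+1$. Formula \eqref{eq:explicit} holds with $C>0$. Hence $V_i\ge-i/16$, and
\begin{align}
\delta_i:=w_i-w_{i+1}=\eta_i+\frac{3V_i}{i+4}\in\Big[\frac1{16},1\Big],
\label{eq:decel}
\end{align}
where the upper bound uses $V_i\le v\le j/8$. In particular, $U_i$ is concave in $i$, and $v-k\le w_{j+k}\le v-k/16$.

Let $j'=j+T$ be the first time with $U_{j'}\le-K/2$ for $v=v_0$. The lower bound on $w$ gives $T\ge v_0\ge8K$. The upper bound gives $U_{6j}\le K+1-5j^2/32$, so $T\le5j$. For $j<i\le j'$ we therefore have
\[
\frac{\partial V_i}{\partial v}=\frac{(j+2)(j+3)(j+4)}{(i+1)(i+2)(i+3)}\in\Big[\frac1{216},1\Big].
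\]
Thus $\partial U_{j'}/\partial v\ge T/216$. At $v=v_0$ we have $U_{j'}\ge-K/2-T\ge-2T$, so $U_{j'}\ge0$ at $v=v_0+432$. Hence $U_{j'}$ maps a subinterval $J$ of speeds affinely onto $[-K/2,-1]$.

\medskip\noindent\emph{Step 4: the speed on return.}
Fix $v\in J$. Let $\delta_-$ and $\delta_+$ be the minimum and the maximum of $\delta_i$ over $j<i<j'$. Put $m_i=(U_i+U_{i-1})/2$, so that
\[
w_i^2-w_{i+1}^2=2\delta_i(m_{i+1}-m_i).
\]
The sequence $m_i$ is concave. Let $i_0$ maximize it over $j<i\le j'$. We sum the identity before and after $i_0$, and use $m_{j+1}\ge0$ and $m_{j'}\le|w_{j'}|/2$. This gives
\[
(v-1)^2\le w_{i_0}^2+2\delta_+m_{i_0},\qquad
w_{j'}^2+|w_{j'}|\ge w_{i_0}^2+2\delta_-m_{i_0}\ge\frac{\delta_-}{\delta_+}(v-1)^2.
\]
Since $w_{j'}<0$, it follows that
\begin{align}
-V_{j'}\ge\sqrt{\delta_-/\delta_+}\;v-3\ge v/4-3.
\label{eq:return}
\end{align}
Hence $U_{j'-1}\ge-K/2+2K-2\ge K+1$. By concavity, the free flight is the true orbit up to time $j'$. So $j'$ is a hit, and Step 2 applies to it.

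We claim that its exit speed $v'$ satisfies
\begin{align}
v'\ge\min\{v+1,\sqrt j/4\}.
\label{eq:growth}
\end{align}
If $v\ge\sqrt j$ or $|V_{j'}|\ge\sqrt j$, this follows from \eqref{eq:hit} and \eqref{eq:return}. Otherwise $|V_i|\le\sqrt j$ throughout the flight, and \eqref{eq:decel} gives $|\delta_i-1/4|\le4/\sqrt j$. Then $\delta_-/\delta_+\ge1-32/\sqrt j$, so $|V_{j'}|\ge v-35$, and \eqref{eq:hit} gives $v'\ge v+1$.

In particular $v'\ge8K$. We obtain a good triple $(I',j',v_0')$ with $I'\subset I$, $j'>j$, and $v_0'\ge\min\{v_0+1,\sqrt j/4\}$. Iterating gives nested compact intervals. For $u_0$ in their intersection, $|u_j|\ge1$ for all $j$, and the exit speeds tend to infinity by \eqref{eq:growth}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:exp}}

\begin{proof}
By \eqref{eq:acc}, each $h_{jl}$ is a convex combination of $\tau$ and $a_{l+1}-a_l=\tau(l+2)/8$. Hence $h_{jl}\ge0$ and $S\le1+n^2$. Under the scalar gradients $G_j=-\varepsilon_j$, recursion \eqref{eq:acc2} gives
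\[
V_{j+1}=\theta_jV_j+\eta_j\varepsilon_j,\qquad x_{j+1}-x_j=\tau(\varepsilon_j+V_{j+1})\qquad(j+1<n).
\]
While $\varepsilon_j=1$, the sequence $V_j$ is the negative of \eqref{eq:explicit} with $C=-7/2$. Thus $1+V_j>0$ and $V_j\to\infty$. Fix $s$, depending only on $\tau$, such that $\tau V_s\ge32$ and $\theta_j+\tau\eta_j/32\ge1+\tau/200$ for all $j\ge s$. This is possible because $\theta_j\to1$ and $\eta_j\to1/4$.

Let $n\ge s+2$, $r=0$, and $t=n-1$. Put $\varepsilon_j=\tau V_j/32$ for $s\le j<t$. Then $V_{j+1}\ge(1+\tau/200)V_j$ for these $j$, and $x_j-x_{j-1}\ge\tau V_j$ for $s\le j\le t$. If the force is switched off at time $s$ instead, $V_j$ stays positive. The last step adds only $\tau\varepsilon_{n-1}$, which is zero for both forcings. So $x$ and $x^0$ are nondecreasing, and $[0,t)$ has a gain
\[
D\ge\tau V_t/2\ge16(1+\tau/200)^{n-1-s}.
\]
Proposition~\ref{prop:key} with $m=1$ gives $E_n\ge D^2/(64(1+n^2)^5)$. This exceeds $(1+\tau/200)^n$ for large $n$.
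\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:momentum}}

Put $\bg=32+\gamma$ and $v(r,t)=\sum_{r\le l<t}b_{t-1,l}$. Under (M1) we have $h\ge0$ and $S(r,t)\le\bg(t-r)^2$.

\begin{lem}
\label{lem:fading}
Assume (M1). If $v(r,t)\ge\bg$, then $[r,t)$ has a gain $D\ge4\exp(v(r,t)/\bg)$.
\end{lem}

\begin{proof}
Let $w_l=b_{t-1,l}\in[0,\gamma]$, and let $s$ be the least index with $\sum_{r\le l<s}w_l\ge32$. This sum is less than $\bg$, so $r<s<t$. Define recursively
\[
u_j=\sum_{r\le l<j}w_l\varepsilon_l\quad(s\le j\le t),\qquad \varepsilon_j=u_j/32\quad(s\le j<t).
\]
The sequences $x$ and $x^0$ are nondecreasing because $b\ge0$. By (M1), $x_j-x_{j-1}\ge u_j$ for $s\le j\le t$. Since $u_j$ is nondecreasing and $u_s\ge32$, condition \eqref{eq:gain} holds with some $D\ge u_t/2$. Finally, $u_{j+1}=(1+w_j/32)u_j\ge\exp(w_j/\bg)u_j$. Hence $u_t\ge32\exp(v(r,t)/\bg-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:momentum}]
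We may assume $E_n\le1$. Let $m\ge1$ and $0=t_0<\dots<t_m\le n$, and suppose that $v_k:=v(t_{k-1},t_k)\ge\bg$ for all $k$. Proposition~\ref{prop:key} and Lemma~\ref{lem:fading} give
\[
\frac2{\bg}\sum_kv_k\le\log(4\bg n^2)+8\sum_k\log\big(\bg(t_k-t_{k-1})\big)\le10\,m\log\frac{\bg n}m.
\]
Here we used the concavity of the logarithm, and the fact that $m\log(\bg n/m)$ increases on $[1,n]$. Thus
\begin{align}
\sum_kv_k\le5\bg\,m\log\frac{\bg n}m.
\label{eq:budget}
\end{align}

(i) The case $m=1$ shows that $v(0,t)\le5\bg\log(\bg n)$ for every $t$. Hence $S=1+\sum_{t=1}^nv(0,t)\le6\bg n\log(\bg n)$. The claim follows from $E_n\ge1/(4S)$, which is the case $m=0$ of \eqref{eq:key}.

(ii) Divide $\{0,\dots,n-1\}$ into consecutive blocks. Each block ends at the first index at which the product of its $\beta_l$ falls below $1/2$, or at $n-1$. Let $\ell_1,\ell_2,\dots$ be their lengths. If $l\le j$ lie in blocks $p$ and $q$, then (M2) gives $b_{jl}\le2\gamma\,2^{p-q}$. Therefore
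\begin{align}
S-1=\sum_{l\le j}b_{jl}\le2\gamma\sum_{p\le q}2^{p-q}\ell_p\ell_q\le4\gamma\sum_p\ell_p^2=4\gamma\sum_{T\ge1}N_T,
\label{eq:S}
\end{align}
where $N_T\le n$ is the total length of the blocks of length at least $T$.

Let $T\ge4\gamma\bg$ and $N_T>0$. Let $t_1<\dots<t_m$ be the last indices of these blocks, so that $m\le N_T/T$. If the $k$th of them has length $\ell$, then $\beta_l\cdots\beta_{t_k-1}\ge1/2$ for its $\ell-1$ indices $l<t_k$. By (M2), $v_k\ge(\ell-1)/(2\gamma)\ge\ell/(4\gamma)\ge\bg$. Now \eqref{eq:budget} yields
\[
\frac{N_T}{4\gamma}\le5\bg\,\frac{N_T}T\log\frac{\bg nT}{N_T},
\qquad\text{that is,}\qquad
N_T\le\bg nT\exp\Big(-\frac{T}{20\gamma\bg}\Big).
\]
Summing over $T$ in \eqref{eq:S} gives $S\le C_\gamma n$ with $C_\gamma$ depending only on $\gamma$. Hence $E_n\ge1/(4C_\gamma n)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:silver}}

\begin{proof}
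Put $x_j=X_j\up$, $y_j=Px_j$, and $g_j=x_j-y_j\in\partial\varphi(y_j)$. Then $\F(X_j)=\varphi(y_j)+\|g_j\|^2/2$. By Proposition~\ref{prop:basic}(ii), $x_{j+1}=(x_j-\alpha_jg_j)\up$. Hence \eqref{eq:sort} gives, for every $w\in\Cone$ with $\varphi(w)<\infty$,
\begin{align}
\|x_{j+1}-w\|^2&\le\|x_j-\alpha_jg_j-w\|^2\label{eq:fejer}\\
&\le\|x_j-w\|^2+2\alpha_j(\varphi(w)-\varphi(y_j))+\alpha_j(\alpha_j-2)\|g_j\|^2.\label{eq:step}
\end{align}
If all $\alpha_j=1$, then $\F(X_j)$ is nonincreasing by \eqref{eq:upper}. Summing \eqref{eq:step} with a minimizer $w$ gives $E_n\le1/(2n)$.

For the silver schedule, we show by induction on $k$ that every run of $\pi_k$, from an index $a$ to an index $b$, satisfies
\begin{align}
2(T-1)(\varphi(w)-\varphi(y_b))+\|x_a-w\|^2-\|x_b-w\|^2\ge(T^2-1)\|g_b\|^2,\qquad T=\rho^k,
\label{eq:invariant}
\end{align}
for all such $w$. The case $k=0$ is trivial. Consider $\pi_k$ from $0$ to $m$, followed by the step $1+\kappa$ with $\kappa=T/\rho$, and then by $\pi_k$ from $m+1$ to $n$. Write
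\[
\Delta=\varphi(y_m)-\varphi(y_n),\qquad p=\|g_m\|^2,\qquad q=\|g_n\|^2.
\]
We apply \eqref{eq:invariant} to the second run twice. For $w=y_n$, we use \eqref{eq:fejer} and $\langle g_m,y_m-y_n\rangle\ge\Delta$ to obtain
\[
T^2q\le\|x_{m+1}-y_n\|^2\le\|y_m-y_n\|^2-2\kappa\Delta+\kappa^2p.
\]
For $w=y_m$, we use $\|x_{m+1}-y_m\|^2\le\kappa^2p$ and $\|x_n-y_m\|^2\ge\|y_m-y_n\|^2-2\Delta+q$ to obtain
\[
T^2q\le2T\Delta+\kappa^2p-\|y_m-y_n\|^2.
\]
Add the two inequalities and divide by $T-\kappa=\sqrt2\kappa$. This gives
\begin{align}
2\Delta+(T-\kappa)p\ge(3T+\kappa)q.
\label{eq:glue}
\end{align}
For general $w$, add \eqref{eq:invariant} for the two runs and \eqref{eq:step} for the middle step. With $T'=2T+\kappa=\rho^{k+1}$, we find
\begin{align*}
&2(T'-1)(\varphi(w)-\varphi(y_n))+\|x_0-w\|^2-\|x_n-w\|^2\\
&\qquad\ge(T+\kappa)\big[2\Delta+(T-\kappa)p\big]+(T^2-1)q\ \ge\ (T'^2-1)q,
\end{align*}
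where the last inequality is \eqref{eq:glue}. This completes the induction.

Finally, take a minimizer $w$ in \eqref{eq:invariant}. Since $T^2-1\ge T-1$, we obtain $2(T-1)(\F(X_n)-\min\F)\le\|x_0-w\|^2$, which is the assertion.
\end{proof}

\end{document}
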